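# Error Thresholds for Enumerating Graph Pattern Matches with ML Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

SubIso asks for all matches of a pattern $Q$ in an $n$-vertex graph $G$. A recent paper [1] gives SubIso algorithms an ML oracle that predicts whether a partial match extends to a full one. It proves that, unless P = fewP, no output-polynomial algorithm keeps a constant F1 score against *arbitrarily bad* predictions. We study how bad the predictions must be. Our oracle is a fixed table for the given input and may be asked about any partial match.

On the negative side, the same assumption already gives impossibility for oracles with at most $n^{\varepsilon}$ wrong answers, for every $\varepsilon>0$. Unless Clique has a randomized fixed-parameter algorithm, impossibility extends to any unbounded number of errors and to independent errors at any rate $n^{-o(1)}$, under mild regularity conditions.

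On the positive side, with a known bound of $O(1)$ errors and error rate $n^{-\Omega(1)}$, all matches can be listed with polynomial delay, with high probability. A constant error rate below $1/2$ allows delay $n^{O(\log\log n)}$, up to a factor polynomial in the input size. For every fixed number of adversarial errors, we express the optimal exponent of the delay in terms of the exponents of clique detection, up to an absolute constant factor and without any hardness assumption.

## 1 Introduction

Given a pattern $Q$ and a graph $G$, the problem SubIso is to list the set $Q(G)$ of matches of $Q$ in $G$. Backtracking algorithms lose their time on partial matches that lead nowhere. A perfect oracle for recognizing these would give polynomial delay, and [1] proposes to train an ML model for this role.

The main negative result of [1], its Theorem 2, says that no algorithm is both output polynomial and $\beta$-robust for a constant $\beta>0$, unless P = fewP. Here $\beta$-robust means that the F1 score is at least $\beta$ whatever the oracle says. Such an algorithm must cope with an oracle that carries no information, so the theorem leaves the practical case open.

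*How accurate must an oracle be before output-polynomial enumeration becomes possible?*

**Challenges.** A single match of a $k$-vertex pattern has $2^k$ restrictions, and silencing the oracle on all of them costs $2^k$ errors. With fewer errors, the oracle gives away the match to anyone who guesses a few of its vertices. A lower bound must therefore make even a small correct guess hard to produce. An algorithm faces the opposite difficulty: it cannot repair an answer by asking again, and it must not lose any of exponentially many matches.

**Contributions and organization.** We allow random errors at rate $\eta$ together with $E$ adversarial errors (Section 2), and give two algorithms (Section 3).

*(1) Impossibility with few errors (Section 4.1).* Unless fewP = P, no deterministic output-polynomial algorithm has a positive F1 score against all oracles with at most $n^\varepsilon$ errors. For randomized algorithms the same holds unless NP = RP. This strengthens [1, Theorem 2] under its own assumption.

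*(2) A threshold (Sections 4.1–4.3).* Assume that Clique has no randomized fixed-parameter algorithm, and that $\eta$ and $E$ are regular functions of $n$. Then output-polynomial enumeration is possible exactly when $E=O(1)$ and $\eta\le n^{-\Omega(1)}$. The assumption is also necessary for this statement.

*(3) The cost of errors (Sections 4.2 and 4.3).* For constant $\eta<1/2$ and $E=0$, we list all matches with high probability, with delay $n^{(1+o(1))\log\log n}$ times a polynomial in the input size. For $\eta=0$ and fixed $E$, we give upper and lower bounds on the optimal exponent that agree up to an absolute constant factor.

Recent preprints report refutations of the Exponential Time Hypothesis and of the $k$-Clique hypothesis (see the accounts in [7, 19]). We use neither hypothesis. Sections 5 and 6 cover related work and open questions. Complete proofs are in the Appendix.

## 2 SubIso, Oracles, and Clique

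**Matching.** Graphs are directed and labeled, as in [1]. An input $I=(Q,G)$ has $k$ pattern vertices and $n\ge\max\{k,3\}$ graph vertices. Its size $|I|$ counts vertices and edges. We write poly for a polynomial in $|I|$ of absolute degree, and $\log$ for $\log_2$.

An *assignment* is a partial map from $V(Q)$ to $V(G)$, and its *size* is the size of its domain. It is a *partial match* if it is injective and preserves the labels and edges within its domain. A *match* is a partial match of size $k$. An assignment is *valid* if it is a restriction of a match. All our results also hold for induced matching.

**Oracles.** An oracle $\mathcal M$ is a table with one bit for each assignment of the input. The correct bit is 1 exactly for valid assignments. The table is fixed before the run. Like the algorithms of [1], ours consult it only about the given input.

For $0\le\eta<1/2$ and an integer $E\ge0$, a random table is an *$(\eta,E)$-oracle* if there is a random set $B$ of assignments such that

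- $\Pr[S\subseteq B]\le\eta^{|S|}$ for every fixed set $S$, and
- the table is wrong on at most $E$ assignments outside $B$.

The standard example flips each bit independently with probability $\eta$, and then lets an adversary change $E$ bits. Our lower bounds use only this example. Put
$$D=-\tfrac12\ln\big(4\eta(1-\eta)\big),\qquad \lambda=\log\Big(2+E+\frac{\ln n}{D}\Big),$$
with $1/D=0$ when $\eta=0$.

The parameters $\eta$ and $E$ may depend on $n$. We then assume that they are rational and computable in time $n^{O(1)}$. We call them *regular* if $\lambda(n)$ is eventually nondecreasing. Note that $\lambda$ is bounded exactly when $E=O(1)$ and $\eta\le n^{-\Omega(1)}$.

**Guarantees.** The *delay* of an algorithm bounds the time before the first output, between outputs, and after the last. Our lower bounds concern a much weaker guarantee. An algorithm is *$(\eta,E)$-tolerant* if, for every input with a match and every $(\eta,E)$-oracle, it prints a true match within $(|I|+|Q(G)|)^{O(1)}$ steps with probability at least $|I|^{-O(1)}$. An output-polynomial $\beta$-robust algorithm with $\beta>0$ is tolerant for all $\eta$ and $E$.

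**Clique.** Clique is *randomized FPT* if a bounded-error algorithm detects $r$-cliques in $n$-vertex graphs in time $f(r)n^{O(1)}$, for a computable $f$. Let $\kappa(r)$ be the infimum of all $x\ge2$ such that $r$-cliques can be detected with bounded error in time $O(n^x)$. Then $\kappa(r)\le\max\{2,r\}$. Adding a universal vertex, and branching on one vertex, give $\kappa(r)\le\kappa(r+1)\le\kappa(r)+1$. Define
$$b(r,j)=\sum_{i\le j}\binom ri,\qquad \Lambda(t)=\min\big\{\max\{\kappa(r),j\}\ :\ b(r,j)>t\big\}.$$

## 3 Programming with Faulty Oracles

Both algorithms ask about many assignments in order to judge one. Their parameters are set from known upper bounds on $\eta$ and $E$.

### 3.1 Algorithm Count

Count handles $\eta=0$, with parameters $r,j$ such that $b(r,j)>2E$. It backtracks along a fixed order of $V(Q)$, and enters a prefix assignment $\rho$ only if $\rho$ passes the following test.

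*(1) At least $r$ pattern vertices are unassigned.* Query $\rho\cup\alpha$ for every assignment $\alpha$ of size at most $j$ on the next $r$ vertices. Accept if more than $E$ answers are 1.

*(2) Only $r'<r$ pattern vertices are unassigned.* Reject if $\rho$ is not a partial match. Otherwise form a graph on the pairs $(u,v)$ with $u$ unassigned and $\rho+(u,v)$ a partial match. Join $(u,v)$ and $(u',v')$ if $u\ne u'$ and adding both gives a partial match. Accept if this graph has an $r'$-clique.

### 3.2 Algorithm Vote

Random false positives would swamp the test in (1). Vote takes majorities instead, using a parameter $d\ge1$. If $k\le d$, it searches exhaustively. Otherwise it calls $d$ pattern vertices *pivots* and orders the rest as $w_1,\dots,w_\ell$. A *word* $\sigma\in V(G)^s$ stands for the assignment $w_i\mapsto\sigma_i$, $i\le s$.

**Ballots.** Let $\pi$ assign all the pivots. The *ballot* of $(\pi,\sigma)$ consists of the assignments obtained from $\pi\cup\sigma$ by deleting any set of pivots and at most one $w_i$. It has $2^d(s+1)$ members.

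A word of length $1\le s<\ell$ is *accepted* if, for some $\pi$, more than half of its ballot is answered 1. A word of length $\ell$ is accepted if $\pi\cup\sigma$ is a match for some $\pi$, which is checked directly.

**Search.** Draw an arc from a word $\sigma$ of length $s$ to each accepted word of length $s+1$ whose first $s$ letters differ from $\sigma$ in at most one position. Vote runs depth-first search from the empty word and visits no word twice. At a word $\sigma$ of length $\ell$, it puts all matches $\pi\cup\sigma$ in a queue. The queue is printed at a steady pace, fixed in the proof of Theorem 4.

Deleting a $w_i$ gives longer words more votes, which pays for a union bound over exponentially many words. The price is that an accepted word may contain one wrong letter. The arcs let the search repair it.

## 4 Performance Guarantees

### 4.1 Negative Results

For arbitrary predictions, a standard clock argument [12, 6] already improves the conclusion of [1, Theorem 2] to P = NP. Run the algorithm with the all-zero oracle for the time it is allowed when there is no match. A match exists exactly when it overruns or prints one. The results below concern oracles that are almost always right.

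**Theorem 1.** *Fix $\varepsilon>0$ and let $E(n)=\lfloor n^\varepsilon\rfloor$. If a deterministic $(0,E)$-tolerant algorithm exists, then* fewP = P. *If a randomized one exists, then* NP = RP.

*Proof sketch.* We encode a uniquely satisfiable formula so that every valid assignment above a constant size reveals a long hash of its solution. An oracle can hide all smaller valid assignments with $n^\varepsilon$ errors. The algorithm's queries then form a short list that contains the right hash value. Repeating this with new hash functions recovers the solution. □

**Theorem 2.** *Let $\eta,E$ be regular with $\lambda$ unbounded. If an $(\eta,E)$-tolerant algorithm exists, then Clique is randomized FPT.*

*Proof sketch.* Isolate one $k$-clique and pad the graph until $\lambda\ge k+2$. Replacing the oracle by pure noise then squares the success probability and loses a further polynomial factor at most. □

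**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $t\ge1$ be an integer with $\max\{E,(\ln n)/D\}\ge t$ for all large $n$, and let $x\ge2$. Suppose that, with every $(\eta,E)$-oracle, a randomized algorithm prints a match, if one exists, within $O(|I|^x)$ steps with probability at least $1/2$. Then $x\ge\Lambda(t)/C$.*

*Proof sketch.* We follow the plan of Theorem 1, with a hashing gadget that adds no pattern vertices. It shows that $\kappa(r)=O(x)$ whenever $b(r,j-1)\le t$, for a suitable $j=O(x)$. □

All three theorems hold for acyclic graphs with a single label. The oracles in the proofs need not be monotone. Monotonicity is assumed in [1] for its positive results, but not for its Theorem 2.

### 4.2 Positive Results

**Theorem 4.** *Suppose that*
$$2^d>\frac{(d+1)\ln n}{D}+E\Big(2+\frac3{\sqrt D}\Big).\tag{1}$$
*With any oracle, Vote prints only true matches, without repetition, with delay $(2n)^d\,$poly. With an $(\eta,E)$-oracle, it prints all of $Q(G)$ with probability at least $1-1/n$. Condition (1) holds for some $d=O(\lambda)$, and for some $d\le\lambda+\log\lambda+O(1)$ when $E=0$.*

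*Proof sketch.* With high probability every ballot has a correct majority. Then every fully explored word is within one letter of a prefix of a match already found, and can be charged to that match. □

For constant $\eta$ and $E=0$ we have $\lambda=\log\log n+O(1)$, so the delay is $n^{(1+o(1))\log\log n}\,$poly. The exponent does not depend on $k$.

**Theorem 5.** *Let $b(r,j)>2E$. With every $(0,E)$-oracle, Count lists exactly $Q(G)$, with a delay of $O(kn)$ tests. Each test makes at most $b(r,j)n^j$ queries, or solves one instance of $r'$-Clique with $r'<r$ on at most $rn$ vertices.*

### 4.3 Matching Bounds

**Corollary 6.** *Let $\eta,E$ be regular.*

*(a) If $E=O(1)$ and $\eta\le n^{-\Omega(1)}$, then $Q(G)$ can be listed with polynomial delay, with probability at least $1-1/n$.*

*(b) Otherwise no $(\eta,E)$-tolerant algorithm exists, unless Clique is randomized FPT.*

*(c) If Clique is randomized FPT, then the conclusion of (a) also holds for $\eta=0$ and some unbounded nondecreasing $E$.*

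For a fixed $E\ge1$, let $e(E)$ be the infimum of all $x\ge2$ such that some randomized algorithm, with every $(0,E)$-oracle, lists $Q(G)$ with delay $O(|I|^x)$ with probability at least $2/3$.

**Corollary 7.** *There is an absolute constant $C$ such that, for every $E\ge1$,*
$$\Lambda(E)/C\ \le\ e(E)\ \le\ \Lambda(E)+C.$$

Count is thus optimal up to a constant factor in the exponent, whatever the complexity of Clique turns out to be. For example, the bounds $(r/j)^j\le b(r,j)\le\min\{2^r,(r+1)^j\}$, for $1\le j\le r$, give the following.

| If $\kappa(r)$ is | then $e(E)$ is |
|---|---|
| $\Theta(r)$ | $\Theta(\log E)$ |
| $\Theta(r^\alpha)$, $0<\alpha<1$ | $\Theta(\log E/\log\log E)$ |
| $\Theta(\log r)$ | $\Theta(\sqrt{\log E})$ |
| $O(1)$ | $O(1)$ |

For random errors a gap remains. Take $E=0$ and $\eta=1/\lceil n^{1/t}\rceil$ with $t\ge2$ fixed, so that $t\le(\ln n)/D\le4t$ for large $n$. Theorems 3 and 4 place the exponent between $\Omega(\Lambda(t))$ and $O(\log t)$. These agree if $\kappa(r)=\Omega(r)$.

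## 5 Related Work

We group earlier work by topic.

**Algorithms with ML oracles.** The closest work is [1], which poses the problem. Noisy predictions about a single solution have been used to speed up exact algorithms [3, 4]. Faulty guidance has also been studied for tree search [5], for sampling with process verifiers [15], and for learning from membership queries [2].

Our results differ in three respects. (1) The lower bounds apply to explicit inputs and to oracles with very few errors. (2) The algorithms return every match. (3) The tolerable error is characterized from both sides.

**Coping with persistent noise.** Averaging over the subsets of about $\log\log n$ fixed elements is the smoothing idea of Hassidim and Singer [10], and our pivots adapt it. We add the growing ballots and the repairing search, which yield complete enumeration. The tail bound is that of Panconesi and Srinivasan [14]. Pacing the output with a queue is standard [6].

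**Recovering witnesses from partial information.** Goldreich and Levin [9] recover a witness from guesses of its hash values, and Sivakumar [16] does so from short lists. Pruning a list of prefixes is in the spirit of Ogiwara and Watanabe [13]. Encoding a string and then hashing its pieces appears in [11]. The isolation steps come from [8, 17, 18]. What we add are the two gadgets that spread a hash over every pattern vertex, so that an algorithm cannot avoid revealing it.

## 6 Conclusion

The impossibility theorem of [1] does not depend on arbitrarily bad predictions. Under its own assumption, $n^\varepsilon$ errors suffice. For regular parameters, and unless Clique is randomized FPT, the boundary lies at $O(1)$ errors and error rate $n^{-\Omega(1)}$.

Two questions remain. One is to close the gap in the exponent for random errors. The other is to achieve the delay of Vote in polynomial space, since Vote stores every word it visits.

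## Appendix

### Tools for the lower bounds

**Tournament inputs.** Let $H$ be a $k$-partite graph with $k\ge2$. Direct its edges from lower to higher parts, and pad it with isolated vertices to obtain a graph $G$ on $n$ vertices. Let $Q$ be the transitive tournament on $u_1,\dots,u_k$, and use a single label. A match sends the path $u_1\to\dots\to u_k$ through increasing parts, so it sends $u_i$ to part $i$. Matches, induced or not, therefore correspond bijectively to $k$-cliques of $H$. Also $|I|=O(n^2)$.

We will describe $H$ by a system of unary and binary constraints. Each part is a *cell*, and its vertices are the values of that cell that satisfy the unary constraints. Two values of different cells are adjacent if they satisfy all constraints between those cells.

For an integer $c\ge1$, call an algorithm a *$c$-finder* if the following holds for all large $n$. On every tournament input with exactly one match, and with every $(\eta,E)$-oracle, it prints that match within $n^c$ steps with probability at least $n^{-c}$. Every tolerant algorithm is a $c$-finder for some $c$.

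**Lemma 8.** *Let $\mathcal A$ be a $c$-finder. Given a tournament input with $n$ large, one can compute, without an oracle and in time $n^{O(c)}$, a list $\mathcal L$ of at most $K=n^{3c+9}$ assignments with the following property.*

*Suppose that the input has a unique match $h$, and that $S$ is a set of valid assignments with $|S|\le\max\{E,(\ln n)/D\}$. Then, with probability at least $1-e^{-n}$, the list contains $h$ or a valid assignment outside $S$. If $\eta=0$ and $\mathcal A$ is deterministic, the procedure is deterministic and always succeeds.*

*Proof.* Let $\mathcal M_0$ be a table of independent bits, each equal to 1 with probability $\eta$. It can be sampled on demand by storing earlier answers. Run $\mathcal A$ for $n^c$ steps with a fresh copy of $\mathcal M_0$, and do this $n^{2c+9}$ times. Let $\mathcal L$ contain every assignment queried or printed.

Let $U$ consist of $S$ and all invalid assignments. A run *hits* if it prints $h$ or queries an assignment outside $U$. Whether it hits depends only on its coins and on the entries of the table in $U$. With an $(\eta,E)$-oracle, it hits with probability $p\ge n^{-c}$. Let $p_0$ be the probability with $\mathcal M_0$.

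*Case $|S|\le E$.* Take the oracle that flips bits independently at rate $\eta$ and then overwrites $S$ with fresh bits of mean $\eta$. On $U$ it is distributed as $\mathcal M_0$, so $p_0=p$. For $\eta=0$ this oracle is deterministic, which gives the last claim.

*Case $|S|\le(\ln n)/D$ and $\eta>0$.* Take the oracle with independent flips only. On $U$ it differs from $\mathcal M_0$ only in that the bits in $S$ have mean $1-\eta$. Under $\mathcal M_0$, the likelihood ratio has second moment $\chi^{|S|}$, where
$$\chi=\frac{(1-\eta)^2}{\eta}+\frac{\eta^2}{1-\eta}=4e^{2D}-3\le e^{8D}.$$
The last step uses $4y-3\le y^4$. By Cauchy–Schwarz, $p^2\le p_0\chi^{|S|}\le p_0n^8$.

In both cases $p_0\ge n^{-2c-8}$, so all runs miss with probability at most $e^{-n}$. □

**Lemma 9** (cf. [17]). *Let $H$ be $k$-partite, with parts of size at most $m$, and suppose that it has a $k$-clique. A polynomial-time random deletion of vertices leaves exactly one $k$-clique with probability at least $(8\log m+16)^{-k}$.*

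*Proof.* Treat the parts in order. For each part, choose $i$ uniformly from $\{1,\dots,\lceil\log m\rceil+1\}$, and keep each vertex independently with probability $p=2^{-i}$.

Suppose that $a\ge1$ vertices of this part lie in $k$-cliques of the current graph. With probability at least $1/(\log m+2)$ we have $1/4<ap\le1/2$. Exactly one of the $a$ vertices then survives with probability $ap(1-p)^{a-1}\ge1/8$. If this happens for every part, exactly one clique remains. □

Detecting a $k$-clique in an $m$-vertex graph reduces to the $k$-partite case by taking $k$ copies of the vertex set.

### Proof of Theorem 1

Assume $\varepsilon\le1$, let $\mathcal A$ be a $c$-finder, and put $j=100c$. We show how to find, in polynomial time, the solution $x^*$ of a 3-CNF formula $\Phi$ that has exactly one solution.

Let $\Phi$ have $\nu$ variables, and let $m$ be $\nu$ plus the number of clauses. Put $P=2m+1$, and let $k$ be $P\nu$ plus the number of clauses. Then $P\le k\le Pm=\binom P2$. Small formulas are solved directly, so assume $k\ge j^2$.

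Let $q$ be the least power of two with $q\ge(k+1)^{j^2/\varepsilon}$, and put $n=q^4$. Both are polynomial in $m$. Let $F=\mathrm{GF}(q)$, and fix distinct points $\beta_1,\dots,\beta_P\in F$.

For $s=0,\dots,\nu$ we compute a list $L_s\subseteq\{0,1\}^s$ of size at most $K=n^{3c+9}$ that contains the length-$s$ prefix of $x^*$. The list $L_0$ holds the empty string. At stage $s$, let $L'=L_{s-1}\times\{0,1\}$.

*(1) The hash.* Since $K\le q^{48c}$, we have $|L'|^2<q^j$. We construct a $\mathrm{GF}(2)$-linear map $g:\{0,1\}^s\to F^j$ that is injective on $L'$. For $i=1,\dots,s$, choose $g(e_i)$ different from $g(\delta+e_i)$ for every difference $\delta$ of two members of $L'$ whose last 1 is in position $i$. Fewer than $q^j$ values are forbidden, and the choice ensures $g(\delta)\ne0$.

Set $g(e_i)=0$ for $s<i\le\nu$. Read $g(x)$ as a polynomial of degree less than $j$, and let $g_a(x)$ be its value at $\beta_a$. Then $g_a(x)=\sum_ix_i\,g_a(e_i)$.

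*(2) The input.* There are $k$ cells.

- Each clause has a cell that holds a satisfying assignment of its variables.
- For $a\in[P]$ and $i\in[\nu]$, cell $(a,i)$ holds a bit for $x_i$ and an element $\sigma_{a,i}\in F$.

In addition, each cell is given its own pair $\{a,a'\}\subseteq[P]$, with no pair used twice. The cell holds two more field elements, its *claims* for $a$ and $a'$. The constraints are as follows.

- Cells agree on the Boolean variables that they share.
- $\sigma_{a,i}=\sigma_{a,i-1}+x_i\,g_a(e_i)$, where $\sigma_{a,0}=0$.
- Every claim for $a$ equals $\sigma_{a,\nu}$.

Each constraint involves at most two cells. Solutions of this system correspond bijectively to solutions $x$ of $\Phi$, and in such a solution every claim for $a$ equals $g_a(x)$. A cell has at most $2q^3$ values, and $2kq^3\le n$. We thus obtain a tournament input on $n$ vertices with exactly one match.

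*(3) Pruning.* Let $S$ be the set of valid assignments of size less than $j^2$. Then $|S|\le(k+1)^{j^2}\le n^\varepsilon$. By Lemma 8, and since $k\ge j^2$, the list $\mathcal L$ contains a valid assignment of size at least $j^2$.

Consider each member of $\mathcal L$ of size at least $j^2$ that maps its cells to values of those cells. The pairs of these cells are distinct, so they cover at least $j$ indices. Choose $j$ such indices and one claim for each, and interpolate a polynomial of degree less than $j$. A valid member yields $g(x^*)$.

Let $L_s$ consist of the strings $y\in L'$ for which $g(y)$ is one of these polynomials. By injectivity, $|L_s|\le K$. The prefix of $x^*$ survives.

Finally, test each member of $L_\nu$ against $\Phi$. This procedure takes polynomial time on every formula and never accepts an unsatisfiable one. It succeeds on a uniquely satisfiable formula with probability at least $1-\nu e^{-n}$. If $\mathcal A$ is deterministic, then so is the procedure, and it always succeeds on such formulas.

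*(4) Consequences.* Valiant and Vazirani [18] give a randomized polynomial-time map that keeps unsatisfiable formulas unsatisfiable, and makes satisfiable ones uniquely satisfiable with inverse-polynomial probability. Conversion to 3-CNF with one variable per gate preserves the number of solutions. Hence NP = RP.

Now let $\mathcal A$ be deterministic. Take an instance of a fewP language with at most $N$ witnesses, each an integer below $2^z$, where $N$ and $z$ are polynomially bounded. Suppose that $w_0$ is a witness. The product of its differences from the other witnesses has at most $zN$ prime divisors. So one of the first $zN+1$ primes $p$ separates $w_0$ from all other witnesses modulo $p$.

For each of these primes $p$ and each residue $a$, express "$w$ is a witness and $w\equiv a\pmod p$" as a 3-CNF formula, preserving the number of solutions. This gives polynomially many formulas. If a witness exists, one of them is uniquely satisfiable. Otherwise none is satisfiable. Running the procedure on all of them decides the instance, so fewP = P. □

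### Proof of Theorem 2

Let $\mathcal A$ be a $c$-finder, and let $H$ be $k$-partite with parts of size at most $m$. By regularity, we can compute a number $n_0(k)$ such that all $n\ge n_0(k)$ are large enough for Lemma 8 and satisfy $\lambda(n)\ge k+2$. For these $n$ we have $E+(\ln n)/D\ge2^{k+1}$, and hence $\max\{E,(\ln n)/D\}\ge2^k$.

Apply Lemma 9, and form the tournament input with $n=\max\{km,n_0(k)\}$. Compute $\mathcal L$, and accept if it contains a match. If isolation succeeded, there are exactly $2^k$ valid assignments. Lemma 8, with $S$ the set of all of them, shows that $\mathcal L$ contains the match with probability at least $1-e^{-n}$.

Repeating $O((8\log m+16)^k)$ times gives bounded error. As $(8\log m+16)^k\le f(k)\,m$ for a computable $f$, Clique is randomized FPT. □

### Proof of Theorem 3

The algorithm is a $c$-finder for $c=\lceil2x\rceil+1\le3x$. Put $j=300c$, and let $r$ be the largest integer with $b(r,j-1)\le t$. We prove that $\kappa(r)=O(c)$, with an absolute constant. Since $b(r+1,j-1)>t$, it then follows that
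$$\Lambda(t)\le\max\{\kappa(r)+1,\ j-1\}=O(x).$$

If $r\le j$, then $\kappa(r)\le j$ and we are done. So let $r>j$.

Let $H$ be $r$-partite with parts $W_1,\dots,W_r$. By Lemma 9, at a polylogarithmic cost in repetitions, it suffices to find the clique $y^*$ when $H$ has exactly one $r$-clique. Choose the least power of two $q\ge2r$ such that $m=q^r$ bounds the size of each part. Put $F=\mathrm{GF}(q)$ and $n=m^5$. Since $r$ is fixed, $m$ is linear in the size of the largest part, and we may assume that it is large.

Identify each $W_i$ with a set of polynomials over $F$ of degree less than $r$. Fix $2r$ distinct points of $F$ and group them into $r$ pairs. For $w\in W_i$, let $w[l]\in F^2$ be the values of $w$ on the $l$-th pair. Distinct polynomials agree on at most $r-1$ points, so they differ on more than $r/2$ pairs.

For $s=0,\dots,r$ we compute a list $L_s\subseteq W_1\times\dots\times W_s$ of size at most $K=n^{3c+9}$ that contains the length-$s$ prefix of $y^*$. At stage $s$, let $L'=L_{s-1}\times W_s$. Then $|L'|\le n^{3c+10}$.

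*(1) The hash.* Choose independent uniformly random linear forms $f_{l,i}:F^{2s}\to F$, for $l,i\in[r]$. For a tuple $y$ of length at least $s$, define
$$\mathrm{col}_l(y)=(y_1[l],\dots,y_s[l]),\qquad \mathrm{tag}_i(y)=\big(f_{l,i}(\mathrm{col}_l(y))\big)_{l\in[r]}\in F^r.$$

Distinct $y,y'\in L'$ have different columns for more than $r/2$ indices $l$. So for a fixed set $J\subseteq[r]$ of size $j$, their tags agree on all of $J$ with probability at most $q^{-jr/2}=n^{-j/10}$. By a union bound, except with probability
$$2^r\,n^{6c+20-30c}\le2^r/n,$$
the map $y\mapsto(\mathrm{tag}_i(y))_{i\in J}$ is injective on $L'$ for every such $J$.

*(2) The input.* There are $r$ cells. Cell $i$ holds a triple in $W_i\times(F^2)^s\times F^r$. For all $i,l\in[r]$, including $i=l$, we impose the following constraints on the value $(w,a,z)$ of cell $i$ and the value $(w',a',z')$ of cell $l$.

- If $i\ne l$, then $ww'$ is an edge of $H$.
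- If $i\le s$, then $a'_i=w[l]$.
- $z_l=f_{l,i}(a')$.

The first constraint says that the first components form a clique $y$. The second forces cell $l$ to hold $\mathrm{col}_l(y)$. The third then forces cell $i$ to hold $\mathrm{tag}_i(y)$. Solutions thus correspond bijectively to $r$-cliques of $H$. There are at most $rm^4\le n$ values in all, so we obtain a tournament input on $n$ vertices with exactly one match.

*(3) Pruning.* Let $S$ be the set of valid assignments of size less than $j$. Then $|S|=b(r,j-1)\le t$. By Lemma 8, and since $r>j$, the list $\mathcal L$ contains a valid assignment of size at least $j$, except with probability $e^{-n}$.

Consider each member of $\mathcal L$ of size at least $j$ that maps its cells to values of those cells. Let $J$ be its first $j$ cells. Keep every $y\in L'$ whose tags on $J$ equal the third components of these values. Let $L_s$ be the set of tuples kept, and abort if $|L_s|>K$.

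If the maps in (1) are injective, each member of $\mathcal L$ keeps at most one tuple, so we do not abort. A valid member keeps the prefix of $y^*$.

Finally, test whether some member of $L_r$ is a clique. The procedure never accepts wrongly, and it finds $y^*$ with probability at least $1-r(2^r/n+e^{-n})$. Its running time is $O(m^{C'c})$, where $C'$ is absolute and only the leading constant depends on $r$. Hence $\kappa(r)=O(c)$. □

### Proof of Theorem 4

The case $k\le d$ is immediate, so let $k>d$. Call the oracle *good* if fewer than half of the answers are wrong in every ballot with $1\le s<\ell$.

*(1) The oracle is good with probability at least $1-1/n$.* If $\eta=0$, condition (1) gives $2^d>2E$, which suffices. So let $\eta>0$ and put $\theta=(1-\eta)/\eta>1$.

Fix a ballot of size $M=2^d(s+1)$, and let $X$ count its members in $B$. Summing over the subsets $S$ of the ballot,
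$$\mathbb E\,\theta^X=\sum_S(\theta-1)^{|S|}\Pr[S\subseteq B]\le\big(1+(\theta-1)\eta\big)^M=(2-2\eta)^M.$$
The ballot can fail only if $X\ge M/2-E$. By Markov's inequality, this has probability at most
$$(2-2\eta)^M\,\theta^{E-M/2}=e^{-DM}\theta^E.$$

Let $\gamma=1-2\eta$. Then $1-\gamma^2=e^{-2D}$, so $\gamma^2\le2D$ and
$$\ln\theta=2\ln(1+\gamma)+2D\le D\big(2+3/\sqrt D\big).$$
Condition (1) now gives $e^{-D2^d}\theta^E\le n^{-(d+1)}$. So the ballot fails with probability at most $n^{-(d+1)(s+1)}$. There are $n^{d+s}$ ballots for words of length $s$, and the total failure probability is at most
$$\sum_{s\ge1}n^{-ds-1}\le1/n.$$

Assume in (2) and (3) that the oracle is good.

*(2) Every match is found once.* A valid word is accepted: take $\pi$ from a match that extends it, and the whole ballot is valid. Hence the words that are prefixes of a match form a directed path from the empty word, and the search reaches its end. No word is visited twice, so no match is found twice.

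*(3) The search makes steady progress.* Let $\sigma$ be an accepted word of length $s<\ell$. More than half of one of its ballots is answered 1, and fewer than half of these answers are wrong. So some member of that ballot is valid. This member retains all but at most one letter of $\sigma$. Hence $\sigma$ differs in at most one position from the length-$s$ prefix of some match $h$.

The length-$(s+1)$ prefix of $h$ is then an out-neighbor of $\sigma$, and all longer prefixes of $h$ are reachable from it. The digraph is acyclic, so when the search finishes $\sigma$, it has finished every word reachable from $\sigma$. In particular, it has found $h$. A finished word of length $\ell$ is itself a prefix of a match already found.

Thus every finished nonempty word is within one letter of a prefix of a match already found. When $f$ matches have been found, there are at most $fk^2n$ such words. At most $k+1$ other words have been visited.

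Each visited word has at most $kn^2$ candidate out-neighbors, and each acceptance test takes time $(2n)^d\,$poly. Visited words are stored in a trie. So there is a bound $\Delta=(2n)^d\,$poly such that, for every $f\ge1$, after $f\Delta$ steps the search has either ended or found at least $f$ matches.

*(4) Delay.* Vote prints one queued match after every $\Delta$ steps of the search, and prints the rest of the queue when the search ends. If the queue is empty when a match is due, it halts. By (3), this never cuts the search short when the oracle is good. The delay bound therefore holds for every oracle. Every printed match has been checked directly.

*(5) The size of $d$.* Let $\mu=2^\lambda$. Since $n\ge3$, we have $1/D\le\mu$. The right side of (1) is at most $(d+6)\mu^{3/2}$ in general, and at most $(d+1)\mu$ when $E=0$. The stated choices of $d$ follow. □

### Proof of Theorem 5

We show that the test accepts exactly the valid assignments.

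In case (1), if $\rho$ is invalid, then so is every query, and at most $E$ answers are 1. If $\rho$ extends to a match $h$, then the restrictions of $h$ supply $b(r,j)>2E$ valid queries. More than $E$ of them are answered 1.

In case (2), every condition on a match involves at most two pattern vertices. So the $r'$-cliques of the auxiliary graph are exactly the completions of $\rho$.

Every prefix that Count enters therefore leads to a match. The search tree has depth $k$ and branching $n$, so the delay is $O(kn)$ tests. The cost of a test is clear from its definition. □

### Proof of Corollaries 6 and 7

Count makes at most $2n^k$ tests in all. If its clique algorithm has bounded error, then $O(k\log n)$ repetitions per test make all tests correct with probability at least $1-1/n$.

*Corollary 6.* In (a), $\lambda$ is bounded, so Theorem 4 applies with a constant $d$. Part (b) is Theorem 2.

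For (c), suppose that Clique is solvable in time $f(r)n^{O(1)}$. Let $E(n)$ be the largest $E$ such that $f(1),\dots,f(2E)$ are all at most $n$ and are computed within $n$ steps in total by a fixed program. This function is nondecreasing, unbounded, at most $n$, and computable in time $n^{O(1)}$. Since $b(2E,1)=2E+1$, Theorem 5 applies with $r=2E$ and $j=1$. Every test then takes polynomial time.

*Corollary 7.* The lower bound is Theorem 3 with $\eta=0$ and $t=E$.

For the upper bound, let $(r,j)$ attain $\Lambda(E)$. Then
$$b(r+1,j+1)=b(r,j+1)+b(r,j)>2E,$$
so Theorem 5 applies with parameters $(r+1,j+1)$. Each test makes $O(n^{j+1})$ queries, or detects a clique of size at most $r$ in a graph with $O(n)$ vertices. Hence $e(E)\le\max\{\kappa(r),j\}+O(1)=\Lambda(E)+O(1)$. □
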